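# An Envelope Algorithm for Online Matching Problems with Concave Returns and Extra Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimal algorithms for online matching with concave returns in random order require the input to be large. We remove every condition on the input and ask how much extra supply an online algorithm needs in order to earn the offline optimum. For a return function $M$, we show that a constant factor is enough if and only if $xM'(x)$ is increasing up to a constant factor. For all other returns, the factor is linear in the number of bidders. More precisely, we give an explicit parameter that determines the factor for every concave $M$ up to a logarithm. It determines the factor up to a constant when $M$ has bounded curvature or boundedly many linear pieces, and the logarithm cannot be removed in general. Our algorithm is a water-filling rule applied to an envelope of the marginal return.

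## 1 Introduction

An online algorithm must commit to its decisions before it has seen all of the data. The cost of this handicap is usually measured by the fraction of the objective that is lost. It can also be measured by the extra resources that would make up for the loss (Kalyanasundaram and Pruhs 2000, Roughgarden 2020). When returns diminish, the two measures can be very different, because a small loss in value may take a great deal of supply to recover.

We study the second measure for the matching problem of Devanur and Jain (2012) and Chen and Wang (2013). There are $m$ bidders and $n$ keywords, and the offline problem is

$$
\begin{array}{lll}
\text{maximize}_{x} & \sum_{i=1}^m M_i\big(\sum_{j=1}^n b_{ij}x_{ij}\big) & \\
\text{s.t.} & \sum_{i=1}^m x_{ij}\le 1, & \forall j\\
& x_{ij}\ge 0, & \forall i,j.
\end{array}\tag{1}
$$

The bids $b_{ij}\ge0$ on keyword $j$ are revealed when it arrives, and the keyword must then be divided irrevocably. We call $u_i=\sum_j b_{ij}x_{ij}$ the *load* of bidder $i$.

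Each $M_i$ is continuous, concave, nondecreasing and not identically zero, with $M_i(0)=0$. We write $M'$ for the left derivative and $M'_+$ for the right derivative. Logarithms are natural. Unless stated otherwise, we use the *random permutation model*: an adversary chooses the bids, and the keywords arrive in uniformly random order.

**Definition 1 ($\alpha$-sufficiency).** For $\alpha\ge1$, let $\mathrm{OPT}(\alpha)$ be the optimal value of (1) when each keyword has supply $1/\alpha$. An online algorithm is *$\alpha$-sufficient* if its loads satisfy
$$\mathbb E\sum_{i=1}^m M_i(u_i)\ \ge\ \mathrm{OPT}(\alpha)$$
for every $n$ and all bids. When $M_i=M$ for all $i$, we write $\alpha_m(M)$ for the infimum of the $\alpha$ for which such an algorithm exists.

After rescaling the bids, this says that the algorithm, given $\alpha$ units of each keyword, earns as much as hindsight earns with one unit. Splitting every keyword equally is $m$-sufficient. For $M(x)=x^p$, being $\alpha$-sufficient is the same as being $\alpha^{-p}$-competitive.

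Chen and Wang (2013) give a $(1-\epsilon)$-competitive algorithm under conditions that force every load to be large compared with a single bid. These conditions involve $n$, $m$, the average bid, the smallest nonzero bid and the return functions. Our question is the following: *for which returns can extra supply take the place of all such conditions, and how much is needed?*

The answer depends on the *envelope* $R$ of $xM'(x)$ and on one number:

$$
R(y)=\max_{0<x\le y}xM'(x),\qquad
\gamma(M)=\inf\big\{g\ge e:\ R(y)\le g\,\big(M(gy)-M(y)\big)\ \ \forall y>0\big\}.\tag{2}
$$

We also use two measures of regularity:

- $q(M)$ is the least $q\ge1$ for which $x^qM'(x)$ is nondecreasing. For smooth $M$, this means $-xM''(x)/M'(x)\le q$.
- $\kappa(M)=\sup_{y>0} M(y)/R(y)$. It is at most $k$ if $M$ has $k$ linear pieces.

Any of these three parameters may be infinite. Here is our main result.

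**Theorem 1.** *Write $\gamma,q,\kappa$ for the parameters of $M$. For every $M$ and $m$,*
$$
\tfrac1{20}\min\{m,\gamma\}\ \le\ \alpha_m(M)\ \le\ \min\big\{m,\ 1840\,\gamma\,\min\{\log\gamma,\ q,\ \kappa\}\big\}.
$$
*The upper bound also holds when the $M_i$ differ, with each parameter replaced by its maximum over the bidders. There are returns with arbitrarily large $\gamma$ for which $\alpha_m(M)\ge\frac1{16}\gamma\log\gamma$ for all large $m$.*

Our algorithms are deterministic and do not know $n$. The lower bounds apply to randomized algorithms that know $n$. Table 1 gives some consequences, which are checked in the Appendix. Its third row describes a contract with a steep penalty for under-delivery.

| $M(x)$ | Order of $\alpha_m(M)$ |
|---|---|
| $x^p$ with $0<p\le1$, or $\log(1+x)$ | $1$ |
| $x/(1+x)+\epsilon x$ | $\min\{m,\epsilon^{-1/3}\}$ |
| $\min\{x,1\}+\epsilon x$ | $\min\{m,\epsilon^{-1/2}\}$ |
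| any bounded $M$, or $\log(1+\log(1+x))$ | $m$ |

*Table 1. The required supply, up to absolute constants, for $0<\epsilon\le1$.*

We can also say exactly when the random order changes the growth in $m$. Let
$$p(M)=\inf_{y>0}\frac{yM'(y)}{M(y)},\qquad \Lambda(M)=\sup_{y>0}\frac{R(y)}{yM'(y)}.$$
Thus $\Lambda$ is the largest factor by which $xM'(x)$ ever falls, and $\Lambda\le1/p$. Let $\alpha_m^{\rm wc}(M)$ be the analogue of $\alpha_m(M)$ for a worst-case arrival order.

**Theorem 2.** *Fix $M$ and let $m\to\infty$.*

1. *If $p(M)>0$, then $\alpha_m(M)$ and $\alpha^{\rm wc}_m(M)$ are both bounded.*
2. *If $p(M)=0$ and $\Lambda(M)<\infty$, then $\alpha_m(M)$ is bounded and $\alpha_m^{\rm wc}(M)=\Theta(m)$.*
3. *If $\Lambda(M)=\infty$, then both lie between $m/20$ and $m$.*

*Moreover, $\sup\{\alpha_m(M):\Lambda(M)\le\Lambda\}=\Theta(\min\{m,\Lambda\})$, uniformly in $m$ and $\Lambda\ge1$.*

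The idea behind the upper bound is as follows. A water-filling algorithm sets a price for each keyword, and we may regard the bidders as paying these prices. In a worst-case order, a bidder can pay about $xM'(x)$ at every scale $x$ that its load passes through, for a total of about $M(u)$. In a random order, it sees only a constant expected number of record offers each time the history doubles. The sum over scales is then replaced by a maximum, which is $R(u)$. The difficulty is that the offers depend on the algorithm's own prices. We handle this by freezing the prices at an earlier time and separately charging the keywords whose prices have since collapsed.

The closest earlier results are of two kinds. In a worst-case order, Devanur and Jain (2012) find the optimal competitive ratio for each $M$, and Patton (2025) obtains $1-1/e$ for more general objectives. For $x^p$, the former result gives $\alpha=1/p$, and Huang et al. (2025) prove an $\Omega(1/p)$ lower bound. For logarithmic returns, that is, Nash welfare, Banerjee et al. (2022) prove an $\Omega(m)$ lower bound. Better worst-case guarantees require predictions or normalized or balanced bids (Banerjee et al. 2022, Barman et al. 2022, Huang et al. 2023, 2025).

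For stochastic arrivals, near-optimal guarantees are known when single bids are small or the horizon is long (Devanur and Hayes 2009, Chen and Wang 2013, Kesselheim et al. 2014, Agrawal and Devanur 2015, Yang et al. 2026). They give no sufficiency factor on arbitrary inputs. To our knowledge, the dependence of this factor on $M$ has not been studied.

Several of our tools are borrowed. Water-filling with a modified marginal return is the approach of Devanur and Jain (2012). Moving one arrival in time is a standard device in random-order analysis (see Huang et al. 2018), and counting records comes from the secretary problem. Our first hard instance follows the pattern of public and private items in Hajiaghayi et al. (2022). The instance for worst-case orders adapts the triangular construction of Banerjee et al. (2022).

Section 2 treats the greedy algorithm and worst-case orders. Section 3 introduces the envelope algorithm and proves the upper bounds. Section 4 gives the hard instances and completes the proofs of both theorems. Section 5 concludes.

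## 2 Greedy Algorithm

In Sections 2 and 3, we ignore bidders and keywords that have no positive bid. We fix $\alpha$ and a feasible solution $x^*$ of (1) for which the loads
$$v_i=\frac1\alpha\sum_j b_{ij}x^*_{ij}\tag{3}$$
attain $\mathrm{OPT}(\alpha)$.

> **Algorithm 1: Greedy Algorithm (GA)**
>
> When keyword $j$ arrives and the current loads are $u_i$, choose a feasible $(x_{ij})_i$ that maximizes $\sum_iM_i(u_i+b_{ij}x_{ij})$.

The next lemma is the standard primal-dual bound for this algorithm.

**Lemma 1.** *In every arrival order, the final loads of the GA satisfy*
$$\sum_i v_iM'_{i,+}(u_i)\le\frac1\alpha\sum_iM_i(u_i).$$

**Proof.** Let $\pi_j$ be a Lagrange multiplier for the supply constraint in step $j$. Then $x_{ij}$ maximizes $M_i(u_i+b_{ij}x)-\pi_jx$ over $x\ge0$, and $\pi_j=\pi_j\sum_ix_{ij}$. Comparing with $x=0$ shows that $\pi_j$ is at most the increase of the objective in this step. Hence $\sum_j\pi_j\le\sum_iM_i(u_i)$ at the end.

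Marginal returns only decrease, so the final loads also satisfy $b_{ij}M'_{i,+}(u_i)\le\pi_j$. Multiply this by $x_{ij}^*/\alpha$ and sum over $i$ and $j$. $\square$

**Proposition 1.** *(a) If $p(M_i)\ge p>0$ for all $i$, then the GA is $(1/p)$-sufficient in every order.*

*(b) If $p(M)=0$ and $\Lambda(M)<\infty$, then $\alpha_m^{\rm wc}(M)\ge m/(12\Lambda(M))$.*

**Proof.** Taking limits from the right gives $uM'_{i,+}(u)\ge pM_i(u)$. By concavity and Lemma 1,
$$\sum_i\big(M_i(v_i)-M_i(u_i)\big)\le\sum_i(v_i-u_i)M'_{i,+}(u_i)\le\Big(\frac1\alpha-p\Big)\sum_iM_i(u_i).$$
This proves (a). Part (b) is proved in the Appendix. $\square$

## 3 Envelope Algorithm

Let $R_i$ be the envelope (2) of bidder $i$, with $R_i(0)=0$. Define the *index* $r_i(y)=R_i(y)/y$, and let $r_i(0)\in(0,\infty]$ be its limit at zero. We will also use the concave function
$$\phi(z)=\begin{cases}z,&0\le z\le1,\\ 1+\log z,&z\ge1,\end{cases}$$
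and the increasing function
$$h(z)=\int_0^1\phi(z/\tau)\,d\tau=z\,\big(2+\log(1/z)\big),\qquad 0<z\le1.$$

The following elementary facts are proved in the Appendix. We omit the subscript $i$.

**Lemma 2.** *(a) On $(0,\infty)$, the index $r$ is positive, continuous and nonincreasing, and $M'\le r$.*

*(b) $R(u)-R(v)\le(M(u)-M(v))^+$ for all $u,v\ge0$.*

*In the remaining parts, let $v>0$ and suppose that $\rho=r(u)/r(v)$ is finite.*

*(c) If $\lambda\ge1$ and $u<\lambda v$, then $\lambda\rho\ge1$.*

*(d) $(M(v)-M(u))^+\le R(v)\,\phi(\rho)$.*

*(e) If $q(M)\le q<\infty$, then $(M(v)-M(u))^+\le vM'(v)\,\rho^{q}$.*

> **Algorithm 2: Envelope Algorithm (EA)**
>
> When keyword $j$ arrives and the current loads are $u_i$, divide all of it among the bidders with $b_{ij}>0$ so that, for some price $\pi_j$,
> $$b_{ij}\,r_i(u_i+b_{ij}x_{ij})\le\pi_j\ \text{ for all these } i,\quad\text{with equality if }x_{ij}>0.\tag{4}$$
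> Break ties by a fixed rule.

Such a division exists, because (4) is the optimality condition for maximizing the concave function $\sum_{i:b_{ij}>0}\int_1^{u_i+b_{ij}x_{ij}}r_i$ over the simplex. The price is positive and finite.

The price can only fall when the loads rise. Indeed, suppose $u'\ge u$, with divisions $x',x$ and prices $\pi',\pi$. Some bidder has $x'_{ij}>0$ and $x'_{ij}\ge x_{ij}$. For that bidder,
$$\pi'=b_{ij}r_i(u_i'+b_{ij}x'_{ij})\le b_{ij}r_i(u_i+b_{ij}x_{ij})\le\pi.$$

For the rest of this section, $\gamma,q,\kappa$ denote the maxima of the parameters over the bidders, and we assume $\gamma<\infty$. By continuity and monotonicity, the inequality in (2) holds with $g=\gamma$ for every bidder.

**Proposition 2.** *The EA is $322\,\gamma\log\gamma$-sufficient. If $q<\infty$, it is also $920\,q\gamma$-sufficient.*

The proof needs some notation.

- Generate the arrival order from independent uniform times $t_j\in[0,1]$.
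- Let $\pi_j(\tau)$ be the price that keyword $j$ would receive if it came just after the *other* keywords with times at most $\tau$. This function is nonincreasing and independent of $t_j$, and $\pi_j=\pi_j(t_j)$ almost surely.
- Let $P(\tau)=\sum_j\mathbb E\,\pi_j(\tau)$. Note that $P(0)<\infty$.
- From now on $u_i$ is the final load, and $W=\mathbb E\sum_iR_i(u_i)$.

The main step is the following bound on the prices.

**Lemma 3.** *For every input and every $\tau\in(0,1]$, we have $P(\tau)\le23W/\tau$.*

**Proof.** Let $I_1=(\tau/4,\tau/2]$ and $I_2=(\tau/2,\tau]$. Let $\mathcal F$ record the keywords that arrive by time $\tau/4$, together with their times. Call the other keywords *late*. Given $\mathcal F$, their times are independent and uniform on $(\tau/4,1]$.

For a late keyword $j$, the frozen price $\hat\pi_j=\pi_j(\tau/4)$ is determined by $\mathcal F$, and $\pi_j\le\hat\pi_j$. Call $j$ *stable* if $\pi_j\ge\hat\pi_j/20$. We first bound the total price of the stable keywords in $I_2$. To do so, we write $\pi_j=\sum_i\pi_jx_{ij}$ and consider one bidder $i$ at a time.

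Suppose that a purchase raises the load of this bidder from $w$ to $w'$. By (4), its payment is
$$\pi_jx_{ij}=r_i(w')(w'-w)=\big[R_i(w')-R_i(w)\big]+R_i(w)\Big(1-\frac{r_i(w')}{r_i(w)}\Big).\tag{5}$$
The bracketed terms add up to at most $R_i(u_i)$. The last term is zero if $w=0$. Otherwise it is at most
$$R_i(w)\min\big\{1,\ \log\big(r_i(w)/r_i(w')\big)\big\}.$$

For each late $j$ with $b_{ij}>0$, put $c_j=\hat\pi_j/b_{ij}$. If there is no such $j$, the bidder pays nothing in $I_2$. Condition (4) has two consequences:

- Once $j$ has been processed, the index of bidder $i$ is at most $c_j$.
- If $j$ is stable and $i$ buys part of it, then its index just afterward is at least $c_j/20$.

Let $c^*$ be the least of all the $c_j$. Let $c^0$ be the least $c_j$ with $t_j\in I_1$, or $\infty$ if there is none. Put $\hat u=\inf\{y\ge0:r_i(y)\le c^*\}$. Then $\hat u$ is determined by $\mathcal F$, and $\hat u\le u_i$ because every late keyword eventually arrives.

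We split the bidder's stable purchases in $I_2$ into three cases.

- *Case 1: $c_j\ge c^0$.* The index lies in $[c^0/20,c^0]$ both before and after the purchase. Since the index never increases, the last terms of (5) add up to at most $R_i(u_i)\log20$ over these purchases.
- *Case 2: $r_i(w)\le c^*$.* The same argument applies with the interval $[c^*/20,c^*]$ and gives the same bound.
- *Case 3: $c_j<c^0$ and $r_i(w)>c^*$.* Here $w\le\hat u$, so the last term of (5) is at most $R_i(\hat u)$. List the late keywords with $b_{ij}>0$ in increasing order of $c_j$. A keyword in this case falls in $I_2$ and precedes, in the list, every keyword that falls in $I_1$. Since $|I_2|=2|I_1|$, the expected number of such keywords given $\mathcal F$ is at most $2$.

Summing over the bidders, the stable keywords in $I_2$ have expected total price at most $(3+2\log20)W<9W$.

Since $\pi_j(\tau/4)$ is independent of $t_j$, the unstable keywords in $I_2$ have expected total price at most $\frac1{20}\cdot\frac\tau2P(\tau/4)$. All the keywords in $I_2$ together have expected total price $\int_{I_2}P\ge\frac\tau2P(\tau)$. Therefore
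$$\tau P(\tau)\le18W+\frac15\cdot\frac\tau4P(\tau/4).$$
The number $C=\sup_\tau\tau P(\tau)$ is finite and satisfies $C\le18W+C/5$. Hence $C\le22.5W$. $\square$

Next we compare the algorithm with the loads (3). Define the expected gain and the expected loss by
$$G=\mathbb E\sum_i\big(M_i(u_i)-M_i(v_i)\big)^+,\qquad L=\mathbb E\sum_i\big(M_i(v_i)-M_i(u_i)\big)^+ .$$
We must show that $L\le G$. Put
$$V=\sum_iR_i(v_i),\qquad U=\max\{V,W\},\qquad\delta=23/\alpha .$$

For each bidder with $v_i>0$, let $\rho_i=r_i(u_i)/r_i(v_i)$. Sums that involve $\rho_i$ run over these bidders, which are the only ones that can have a loss. For each of them, independently draw a keyword, choosing $j$ with probability $b_{ij}x^*_{ij}/(\alpha v_i)$. Let $T_i$ be the arrival time of that keyword, which is uniform on $[0,1]$.

**Lemma 4.** *For every $\tau\in(0,1]$,*
$$\sum_iR_i(v_i)\,\mathbb E[\rho_i\mid T_i=\tau]\le\delta U/\tau.\tag{6}$$
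*If $\gamma\delta\le1$, then*
$$L\le h(\delta)\,U\qquad\text{and}\qquad(\gamma+1)\,G\ge\big(1-h(\gamma\delta)\big)\,U.\tag{7}$$

**Proof.** The final loads satisfy $b_{ij}r_i(u_i)\le\pi_j$. Thus the left side of (6) equals
$$\frac1\alpha\sum_{i,j}x^*_{ij}\,\mathbb E\big[b_{ij}r_i(u_i)\mid t_j=\tau\big]\le\frac{P(\tau)}\alpha,$$
and (6) follows from Lemma 3.

The weights $R_i(v_i)/U$ sum to at most one, and $\phi$ is concave and increasing with $\phi(0)=0$. We apply Jensen's inequality and (6) for each $\tau$, and then integrate. This gives
$$\sum_iR_i(v_i)\,\mathbb E\,\phi(\lambda\rho_i)\le U\,h(\lambda\delta)\qquad\text{for }0<\lambda\le1/\delta.\tag{8}$$
With $\lambda=1$, Lemma 2(d) yields the bound on $L$.

Now consider the gain. If $u_i\ge\gamma v_i$, then bidder $i$ gains at least $R_i(v_i)/\gamma$, by (2). Otherwise $\phi(\gamma\rho_i)\ge1$, by Lemma 2(c). In both cases,
$$R_i(v_i)\le\gamma\big(M_i(u_i)-M_i(v_i)\big)^++R_i(v_i)\,\phi(\gamma\rho_i).$$
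By (8), it follows that $V\le\gamma G+Uh(\gamma\delta)$. Lemma 2(b) gives $W-V\le G$, and so $U-V\le G$. Adding the two inequalities proves the bound on $G$. $\square$

Since $\gamma\ge e$ and $h(1/40)<0.143$, Lemma 4 implies
$$G\ge0.6\,U/\gamma\qquad\text{whenever }\alpha\ge920\gamma.\tag{9}$$

**Proof of Proposition 2.** First let $\alpha=322\gamma\log\gamma$, so that $\delta=1/(14\gamma\log\gamma)$. We have $h(\gamma\delta)\le\gamma h(\delta)$. By (7), it is therefore enough to check that $(2\gamma+1)h(\delta)\le1$. Using $\log\log\gamma\le\log\gamma-1$ and $\log\gamma\ge1$, we get
$$(2\gamma+1)h(\delta)=\frac{(2+1/\gamma)(2+\log14+\log\gamma+\log\log\gamma)}{14\log\gamma}\le\frac{(2+1/e)(3+\log14)}{14}<1 .$$

Now let $\alpha=920q\gamma$, so that $\delta=1/(40q\gamma)$. The logarithm above comes from very early arrivals. We will charge part of the loss that they cause to the gains of the same bidders.

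For $v_i>0$, write $s_i=v_iM_i'(v_i)\le R_i(v_i)$, and let $S=\sum_is_i$. If $u_i\ge2v_i$, then bidder $i$ gains at least $v_iM_i'(2v_i)\ge2^{-q}s_i$. Otherwise $2\rho_i\ge1$. Hence
$$s_i\le2^q\big(M_i(u_i)-M_i(v_i)\big)^++2R_i(v_i)\rho_i .$$
Take expectations on the event $T_i\ge1/2$, sum over $i$, and use (6). This gives $S/2\le2^qG+2\delta U\log2$, and so
$$S\le2^{q+1}G+3\delta U.\tag{10}$$

Let $\ell_i=(M_i(v_i)-M_i(u_i))^+$. For any $K\ge1$, use Lemma 2(e) when $\rho_i\le K$. When $\rho_i>K$, use Lemma 2(d) and $\phi(z)\le2\sqrt z$. Together these give
$$\ell_i\le s_iK^q+2R_i(v_i)\rho_i/\sqrt K .$$
Put $\tau_0=2^{-q-3}$. When $T_i=\tau<\tau_0$, we apply this bound with $K=(\tau_0/\tau)^{1/(2q)}$. When $T_i\ge\tau_0$, we use $\ell_i\le R_i(v_i)\rho_i$. By (6),
$$
\begin{aligned}
L&\le\int_0^{\tau_0}\Big[S\Big(\frac{\tau_0}\tau\Big)^{1/2}+\frac{2\delta U}\tau\Big(\frac\tau{\tau_0}\Big)^{1/(4q)}\Big]d\tau+\int_{\tau_0}^1\frac{\delta U}\tau\,d\tau\\
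&=2\tau_0S+\big(8q+(q+3)\log2\big)\delta U .
\end{aligned}
$$
By (10) and $q\ge1$, this is at most $G/2+12q\delta U=G/2+0.3\,U/\gamma$. By (9), it is at most $G$. $\square$

A return function with a kink has $q=\infty$. For such returns we can combine the two algorithms.

**Proposition 3.** *If $\kappa<\infty$, then giving half of each keyword to a run of the EA and half to a separate run of the GA is $1840\,\kappa\gamma$-sufficient.*

**Proof.** Both runs face the bids $b_{ij}/2$. Define $v$ by (3) for these bids, with $\alpha=920\kappa\gamma$. Then $\sum_iM_i(v_i)$ equals $\mathrm{OPT}(2\alpha)$ for the original bids.

Let $u$ and $u'$ be the loads of the EA and the GA. Let $\tilde G$ and $\tilde L$ be the expected gain and loss of $u+u'$. Since $\kappa\ge1$, (9) gives $\tilde G\ge G\ge0.6V/\gamma$. By concavity and Lemma 1,
$$\tilde L\le\mathbb E\sum_iv_iM'_{i,+}(u_i')\le\frac1\alpha\,\mathbb E\sum_iM_i(u_i')\le\frac{\kappa V+\tilde G}\alpha\le\frac{\kappa\gamma/0.6+1}{920\kappa\gamma}\,\tilde G\le\tilde G.\qquad\square$$

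## 4 Hard Instances

In this section all bidders have the same return $M$. We rescale the bids so that the online algorithm has $\alpha$ units of each keyword and the offline solution has one.

We also label the bidders uniformly at random. Fix the arrival order, and suppose that $N$ bidders have made identical bids up to and including the current keyword. By symmetry, each of them receives at most $\alpha/N$ units of that keyword in expectation. By concavity, a bidder's expected return is at most the return of its expected load. If the algorithm falls short on average over the labelings, then it falls short for some fixed labeling.

**Proposition 4.** *For every $M$ and $m$, we have $\alpha_m(M)\ge\min\{m,\gamma(M)\}/20$.*

**Proof.** Suppose that $1\le\alpha<\min\{m,\gamma\}/20$. The inequality in (2) fails for $g=20\alpha$ and some $y$. Choose $x\le y$ with $xM'(x)=R(y)$, and put
$$a=R(y),\qquad\Delta=M(2\alpha y)-M(y)<\frac a{20\alpha}.$$

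We use $k=\lceil9\alpha\rceil\le10\alpha$ bidders, and the others bid zero. All $k$ bidders bid $x$ on one common keyword. One of them is *hidden*. Each of the other $k-1$ has a private keyword on which it alone bids $y$. Offline, the hidden bidder can receive load $x$ and each of the others load $y$.

Online, each of the others has load at most $2\alpha y$, and so gains at most $\Delta$.

When the common keyword arrives, let $N$ be the number of the $k$ bidders for which no private keyword has appeared. Then $N$ is uniform on $\{1,\dots,k\}$. Given the order, the hidden bidder earns at most $M(\alpha x/N)$ in expectation. We claim that
$$M(\lambda x)-M(x)\le a\,(\phi(\lambda)-1)+\Delta\qquad\text{for }0\le\lambda\le\alpha .$$
For $\lambda\le1$, this follows from concavity. For $\lambda>1$, we have $M'(z)\le a/z$ for $z\le y$, and the part of $[x,\lambda x]$ above $y$ contributes at most $\Delta$.

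Finally,
$$\mathbb E\,\phi(\alpha/N)\le\int_0^1\phi\Big(\frac\alpha{k\tau}\Big)d\tau\le h(1/9)<\frac12.$$
The expected online return minus the offline optimum is therefore less than $-a/2+k\Delta<0$. $\square$

This instance explains the definition of $\gamma$. One bidder loses about $R(y)$, and the loss must be covered by about $\alpha$ similar bidders, each of which gains about $M(\alpha y)-M(y)$.

If $M$ has many deep kinks, the same group of bidders can conceal a different victim at each kink. This is the source of the logarithm.

**Proposition 5.** *For every integer $n\ge4$, there is a return $M$ with $\Lambda(M)=4n$ such that $\alpha_m(M)\ge n/4$ for all $m\ge2n-1$.*

**Proof.** Let $\alpha=n/4$, $\epsilon=1/(4n)$ and $B=2n^2$. Put $z_l=B^{-l}$ for $l=0,\dots,n-1$. Define $M$ by the nonincreasing derivative
$$M'(x)=\begin{cases}1/z_{n-1},&0<x\le z_{n-1},\\ \max\{\epsilon/x,\ 1/z_l\},&z_{l+1}<x\le z_l,\quad 0\le l\le n-2,\\ \epsilon/x,&x>1.\end{cases}$$
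The function $xM'(x)$ increases up to $z_{n-1}$ and stays in $[\epsilon,1]$ afterward. It equals $1$ at each $z_l$, and it equals $\epsilon$ on $(z_l,2\alpha z_l]$ because $2\alpha/B=\epsilon$. Thus $\Lambda(M)=4n$, and for every $l$,
$$M(2\alpha z_l)-M(z_l)=\epsilon\log(n/2),\qquad M(z_l)-M(z_l/2)\ge1/2.\tag{11}$$

The keywords are $0,\dots,n-1$, and there are two kinds of bidders. Any further bidders bid zero.

- *Owner* $l$, for $l=1,\dots,n-1$, bids $z_j$ on each keyword $j\ge l$ and zero on the rest.
- Each of $n$ *decoys* bids $z_j$ on each keyword $j\ge1$, and bids $n$ on keyword $0$.

Offline, owner $l$ can receive load $z_l$ and each decoy load $z_0=1$. Online, owner $l$ has load at most $2\alpha z_l$, and the decoys have average load at most $2\alpha$. By (11) and concavity, each owner gains at most $\epsilon\log(n/2)$, and so does the average decoy.

With probability $1/(l+1)$, keyword $l$ arrives before all of $0,\dots,l-1$. At that moment owner $l$ and the $n$ decoys have made identical bids. The expected final load of owner $l$ is then at most
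$$\alpha z_l\Big(\frac1{n+1}+\frac1{B-1}\Big)\le\frac{z_l}2,$$
so it loses at least $1/2$ in expectation. The expected online return minus the offline optimum is therefore at most
$$(2n-1)\,\epsilon\log\frac n2-\frac12\sum_{l=1}^{n-1}\frac1{l+1}<\frac12\log\frac n2-\frac12\log\frac{n+1}2<0.\qquad\square$$

It remains to relate $\gamma$ to $\Lambda$. The proof of the next lemma is in the Appendix.

**Lemma 5.** *For every $M$, we have $\Lambda\le\gamma^2$ and $\gamma\log\gamma\le\max\{e,\Lambda\}$.*

**Proof of Theorem 1.** The upper bound follows from the equal split and Propositions 2 and 3. The lower bound is Proposition 4. For the returns in Proposition 5, Lemma 5 gives $\gamma\ge2\sqrt n$ and $\alpha_m(M)\ge\Lambda/16\ge\frac1{16}\gamma\log\gamma$. $\square$

**Proof of Theorem 2.** We always have $\alpha_m\le\alpha_m^{\rm wc}\le m$. Proposition 2 and Lemma 5 give $\alpha_m(M)\le322\max\{e,\Lambda(M)\}$. Parts 1 and 2 now follow from Proposition 1. In part 3, Lemma 5 gives $\gamma=\infty$, and Proposition 4 applies.

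For the last claim, the upper bound has just been shown. The lower bound is trivial if $\min\{m,\Lambda\}<16$. Otherwise it follows from Proposition 5 with $n=\lfloor\min\{m,\Lambda\}/4\rfloor$. $\square$

## 5 Conclusion

We have determined the concave returns for which a constant factor of extra supply lets an online algorithm match hindsight on every input in random order. They are exactly those for which $xM'(x)$ never falls by more than a constant factor. For all other returns, an equal split needs at most 20 times the optimal amount of supply.

Our bounds give the order of the required supply when $q$ or $\kappa$ is bounded, and in the worst case for each value of $\Lambda$. For an individual return with both $q$ and $\kappa$ large, a gap of up to $\log\gamma$ remains. Proposition 5 shows that closing it requires a finer parameter than $\gamma$. We have not optimized the absolute constants, and our algorithms rely on the fractional allocations allowed in (1).

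## Appendix

The left derivative $M'$ is nonincreasing and left-continuous, so it is upper semicontinuous. Also, $xM'(x)\le M(x)\to0$ as $x\to0$. Hence the maximum in (2) is attained, and $0<R(y)\le M(y)$ for all $y>0$.

**Proof of Lemma 2.** (a) We have $r(y)=\max_{0<\lambda\le1}\lambda M'(\lambda y)$, which is nonincreasing and at least $M'(y)$. Since $r$ is nonincreasing and $yr(y)$ is nondecreasing, $r$ has no jumps.

(b) We may assume $u>v$. For $v<x\le u$, concavity gives
$$xM'(x)=vM'(x)+(x-v)M'(x)\le R(v)+M(u)-M(v).$$
For $x\le v$, we have $xM'(x)\le R(v)$. Now take the maximum over $x$.

(c) We have $r(u)\ge r(\lambda v)=R(\lambda v)/(\lambda v)\ge r(v)/\lambda$.

(d) We may assume $u<v$, so that $\rho\ge1$. For $u<x\le v$, we have $M'(x)\le r(x)\le\min\{\rho\,r(v),R(v)/x\}$. The integral of this minimum over $(0,v]$ is $R(v)(1+\log\rho)$.

(e) Again assume $u<v$. If $u\ge v/\rho$, then $M'(x)\le\rho^qM'(v)$ on $(u,v]$, and the claim follows.

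Otherwise $R(u)=u\rho\,r(v)<R(v)$, so $R(v)=zM'(z)=R(z)$ for some $z\in(u,v]$. From $R(v)=zr(z)\le z\rho\,r(v)$ we get $z\ge v/\rho$. Thus $R(v)=zM'(z)\le\rho^{q-1}vM'(v)$. The claim follows from (d) and $\phi(\rho)\le\rho$. $\square$

**Proof of Lemma 5.** If $\gamma<\infty$, then $R(y)\le\gamma(M(\gamma y)-M(y))\le\gamma^2yM'(y)$, which proves the first inequality. If $\Lambda<\infty$, then $xM'(x)\ge R(y)/\Lambda$ for $x\ge y$. Integrating gives $M(gy)-M(y)\ge R(y)(\log g)/\Lambda$. So every $g\ge e$ with $g\log g\ge\Lambda$ satisfies the inequality in (2). $\square$

**Proof of Proposition 1(b).** We use the conventions of Section 4. Suppose that $1\le\alpha<m/(12\Lambda)$, and let $K=2^{m+1}\alpha$. If $R(Kx)>2R(x)$ for every $x>0$, then for every $y$,
$$M(y)\le\int_0^y\frac{R(z)}z\,dz\le2R(y)\log K\le2\Lambda\log K\cdot yM'(y).$$
This contradicts $p(M)=0$. So there is an $x$ with $R(Kx)\le2R(x)$. With $a=R(x)$, we have
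$$a/\Lambda\le zM'(z)\le2a\qquad\text{for }x\le z\le Kx .$$

Keywords $1,\dots,m$ arrive in this order. Bidders $t,\dots,m$ bid $2^tx$ on keyword $t$, and the others bid zero. Offline, bidder $t$ can receive load $2^tx$. Online, with $N=m-t+1$, its expected load is at most
$$\sum_{t'\le t}\frac{\alpha\,2^{t'}x}{m-t'+1}\le\frac{2\alpha}N\,2^tx .$$

At least $m-4\alpha$ bidders have $N\ge4\alpha$, and each of them loses at least $a/(2\Lambda)$. The other bidders together gain at most $2a\sum_{N\ge1}(\log(2\alpha/N))^+\le4a\alpha$. Since $m>12\Lambda\alpha\ge8\Lambda\alpha+4\alpha$, the losses exceed the gains. $\square$

**Verification of Table 1.** In the first row, $xM'(x)$ is nondecreasing, so $\Lambda=1$ and $\gamma=e$. In the last row, $xM'(x)\to0$ as $x\to\infty$, so $\Lambda=\infty$.

In the second row, $q\le2$. Let $g\ge e$. For $y\le1$, we have $R(y)=O(M(gy)-M(y))$. For $y\ge1$, we have $R(y)=\Theta(1+\epsilon y)$ and $M(gy)-M(y)=\Theta(1/y+\epsilon gy)$. The last expression is smallest near $y=(\epsilon g)^{-1/2}$, so the threshold in (2) is $g\sqrt{\epsilon g}=\Theta(1)$. Hence $\gamma=\Theta(\epsilon^{-1/3})$.

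In the third row, $\kappa\le2$. Taking $y=1$ in (2) gives $\gamma^2\epsilon\ge1$. Conversely, $R(y)\le2y$ and $M(gy)-M(y)\ge\epsilon(g-1)y$. Hence $\gamma=\Theta(\epsilon^{-1/2})$. $\square$
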